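# After Centering the Weights, the Greedy Algorithm for the Symmetric TSP Is Never Worse than Average

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy algorithm for the Symmetric TSP can produce the unique worst tour. We show that one preprocessing step, which preserves the ranking of tours, removes this failure: add vertex potentials so that the weights at every vertex sum to zero. The greedy tour is then lighter than the average tour, unless all tours have the same weight. The domination number rises from 1 to $(1+O(1/n))(n-2)!$, and the differential approximation ratio rises from 0 to $1/3$, which is tight as $n\to\infty$. For weights in $\{0,1,\ldots,r\}$ the domination ratio is $\Theta(1/\min\{r,n\})$. For the Asymmetric TSP the same step gives domination number $\Theta((n-3)!)$.

Keywords: Symmetric TSP, greedy algorithm, domination analysis, vertex potentials

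## 1 Introduction

An instance of the Symmetric Traveling Salesman Problem (STSP) is a complete graph $K_n$ with a real weight $c(e)$ on each edge, and one seeks a lightest Hamilton cycle, or *tour*. The *greedy algorithm* repeatedly takes a lightest new edge that lies in a common tour with the edges taken so far. If we choose a *potential* $p(v)$ for every vertex and replace $c(uv)$ by $c(uv)+p(u)+p(v)$, then all tours change weight by the same amount. The optimization problem is unchanged, but the greedy algorithm may behave quite differently.

The papers [11, 9, 4, 10] established that the greedy algorithm has no worst-case guarantee for STSP or for the Asymmetric TSP (ATSP). Both problems are *anti-matroids*: for suitable weights the algorithm returns the unique worst solution. Gutin and Yeo [10] gave a direct proof of this for STSP. They also showed that it can happen while very many tours are optimal and arbitrarily shorter than the greedy one. The nearest neighbor algorithm can also return the unique worst tour [11].

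We ask whether this failure belongs to the instance or only to the way its weights are written. We prove that for STSP it is the latter. Every instance has a *centered* form, computable in $O(n^2)$ time, in which the weights at each vertex sum to zero. Let CGR denote the ordinary greedy algorithm applied to this form. Theorem 2.2 shows that CGR always beats the average tour, unless all tours have equal weight.

We then determine how good CGR is under three measures. Its domination number is $(n-2)!+O((n-3)!)$ (Theorem 2.3). It always covers at least a third of the gap between the worst tour and the best one, and no larger constant is valid (Theorem 2.5). For weights in $\{0,1,\ldots,r\}$, a finite range as in [4], its domination ratio has order $1/\min\{r,n\}$ (Theorem 2.6). In particular, the ratio is bounded away from zero for each fixed $r$.

Among linear choices of potentials that ignore vertex labels, centering is the only one that raises the domination number above 1 (Proposition 2.1). It also repairs the nearest neighbor algorithm for STSP (Proposition 2.7). For ATSP the greedy tour on centered weights can be worse than average, but the domination number is still factorial (Theorem 2.8).

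Potentials are classical. They occur in the savings method [5] and in the work of Held and Karp [12]. Wang, Rao and Hong [18] proposed minimizing the variance of the weights, which amounts to centering, before running the greedy algorithm, and supported this by experiments. We know of no earlier worst-case guarantee for that procedure. The greedy expectation algorithm of Gutin and Yeo [8] is never worse than average, but it recomputes conditional averages after every choice. CGR computes them once, before the first choice (see Lemma 2.4).

Notice that other polynomial algorithms have stronger guarantees. Domination ratio $1/2-o(1)$ is attainable for arbitrary weights [13], and $1-o(1)$ for weights in $\{0,1\}$ [14]. Differential ratio $3/4$ is attainable for STSP [3]. Our results concern the greedy algorithm itself.

Our main argument counts the edges that remain available to the algorithm, as in [9, 10]. Those papers bound from above the number of such edges in a tour. We bound from below their number at one vertex. The use of Hamilton decompositions to count tours goes back to Rublineckii [16] (see also [8, 15]). Fourth moments were used in domination analysis in [1].

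Throughout, $n\ge3$ and $E$ is the edge set of $K_n$. We regard tours as sets of edges and write $c(F)$ for the total weight of $F\subseteq E$. Let $\delta(v)$ be the set of edges at $v$, and let $d(v)=c(\delta(v))$. The minimum, maximum and average weights of a tour are $c_{\min}$, $c_{\max}$ and $c_{\rm avg}=2c(E)/(n-1)$. The *centered weight* of an edge is

$$\tilde c(uv)=c(uv)-\frac{d(u)+d(v)}{n-2}+\frac{2c(E)}{(n-1)(n-2)}.$$

Since $\sum_v d(v)=2c(E)$, direct summation gives

$$\tilde c(\delta(v))=0 \ \text{ for every vertex } v,\qquad \tilde c(H)=c(H)-c_{\rm avg}\ \text{ for every tour } H. \tag{1}$$

The constant term of $\tilde c$ does not affect the greedy algorithm, so CGR may equally use

$$c^*(uv)=c(uv)-\frac{d(u)+d(v)}{n-2}.$$

Ties are broken arbitrarily. The *domination number* of an algorithm is the minimum, over all instances on $n$ vertices and all ways of breaking ties, of the number of tours that weigh at least as much as its output. The *domination ratio* is this number divided by the number of all tours. The *differential ratio* of a tour $T$ is $(c_{\max}-c(T))/(c_{\max}-c_{\min})$, provided $c_{\max}>c_{\min}$. Some of our examples have negative weights. Adding a constant to all weights removes these without changing the output or the ranking of tours.

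## 2 Results

Suppose the potentials depend linearly on $c$ and are not affected by relabeling the vertices. Then the coefficient of $c(e)$ in $p(v)$ depends only on whether $e\in\delta(v)$. Up to an additive constant, the new weights therefore have the form

$$c_t(uv)=c(uv)-t\,\frac{d(u)+d(v)}{n-2}$$

for some real $t$. The value $t=0$ gives the usual greedy algorithm, and $t=1$ gives CGR.

**Proposition 2.1** *Let $n\ge4$ and $t\ne1$. There is an instance $c$ of STSP for which the greedy algorithm applied to $c_t$ produces the unique worst tour.*

**Proof:** Start with $c(ij)=2^i+2^j$, so that all tours have equal weight. Up to a constant, $c_t(ij)=(1-t)(2^i+2^j)$, and these values are pairwise distinct. Let $T$ be the greedy tour for $c_t$. Add a small $\varepsilon>0$ to $c(e)$ for every $e\in T$. The order of the edges under $c_t$ is unchanged, and $T$ becomes the unique heaviest tour. □

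Suppose the greedy algorithm, applied to weights $w$, takes the edges $e_1,\ldots,e_n$ in this order and returns $T$. Put $\lambda_j=w(e_j)$ and $X_j=\{e_1,\ldots,e_j\}$. Let $I_j$ be the set of edges $e\notin X_j$ such that $X_j\cup\{e\}$ is contained in a tour.

For $j\le n-1$, the set $X_j$ splits the vertices into $n-j$ paths, where an isolated vertex counts as a trivial path. For $j\le n-2$, the set $I_j$ consists of the edges that join ends of different paths, and $I_{n-1}=\{e_n\}$.

We have $E=I_0\supseteq I_1\supseteq\cdots\supseteq I_{n-1}$, and $e_{j+1}$ is a lightest edge of $I_j$. Hence $\lambda_1\le\cdots\le\lambda_n$, and every edge of $I_j$ weighs at least $\lambda_{j+1}$. It follows that every $F\subseteq E$ satisfies

$$w(F)\ \ge\ |F|\lambda_1+\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)\,|I_j\cap F|. \tag{2}$$

For $F=T$ equality holds, since $e_i\in I_j$ exactly when $j<i$:

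$$w(T)=n\lambda_1+\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)(n-j). \tag{3}$$

**Theorem 2.2** *For arbitrary weights $w$ on $K_n$, the greedy tour weighs at most $\max_v w(\delta(v))+\min_e w(e)$. Consequently, for every instance of STSP, the tour $T$ produced by CGR satisfies*

$$c(T)\le c_{\rm avg}+\min_e\tilde c(e).$$

*In particular, $c(T)<c_{\rm avg}$ unless all tours have the same weight.*

**Proof:** Let $e_n=xy$. Each of $x$ and $y$ meets exactly one edge of $X_{n-1}$, and these two edges are different. Choose the names so that the edge at $x$ is taken before the edge at $y$.

**Claim A:** $|I_j\cap\delta(y)|\ge n-j$ for $j=1,\ldots,n-1$.

**Proof of Claim A:** For $j=n-1$ the edge $e_n$ suffices, so let $j\le n-2$. Since $e_n\in I_j$, the vertices $x$ and $y$ are ends of different paths of $X_j$. There are $n-j-1$ paths not containing $y$, and every edge from $y$ to an end of one of them lies in $I_j$.

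It remains to see that one of these paths has two distinct ends. If $y$ is isolated in $X_j$, take the path containing $e_1$. Otherwise $x$ is not isolated either, by the choice of names, and we take the path containing $x$. This proves Claim A.

Apply (2) to $F=\delta(y)$ and compare with (3). We obtain

$$w(\delta(y))\ \ge\ (n-1)\lambda_1+\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)(n-j)\ =\ w(T)-\lambda_1.$$

As $\lambda_1=\min_e w(e)$, this is the first assertion. The second follows from (1) with $w=\tilde c$. Finally, $\tilde c(E)=0$, so either $\min_e\tilde c(e)<0$ or $\tilde c$ vanishes identically. In the latter case all tours have the same weight. □

From now on, in statements about STSP, $T$ is the tour of CGR and $\lambda_j=\tilde c(e_j)$, unless stated otherwise. Thus

$$\tilde c(T)\le\lambda_1\le0. \tag{4}$$

**Theorem 2.3** *The domination number of CGR for STSP is at least $(n-2)!$ if $n$ is odd and at least $(n-1)!/n$ if $n$ is even. For $n\ge30$ it is at most $(n-2)!+3(n-3)!$.*

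**Proof:** We use Walecki's decompositions (see [2]). For odd $n$, the edges of $K_n$ can be partitioned into $(n-1)/2$ tours. For even $n$, they can be partitioned into $n/2$ Hamilton paths.

If $n$ is odd, the centered weights of these tours sum to $0$. By (4), one of them weighs at least as much as $T$.

If $n$ is even, close each of the $n/2$ paths to a tour. The centered weights of these tours sum to $\tilde c(E)$ plus the centered weights of the $n/2$ closing edges. This sum is at least $(n/2)\lambda_1$. By (4), one of the tours again weighs at least as much as $T$.

Both conclusions hold after any permutation of the vertices in the decomposition. Under a uniformly random permutation, each of the $\lfloor n/2\rfloor$ tours is uniformly distributed. Hence at least a fraction $1/\lfloor n/2\rfloor$ of the $(n-1)!/2$ tours weigh at least $c(T)$. This gives the lower bounds.

For the upper bound, choose distinct vertices $a,b,u,x_1,x_2,x_3$. Let $Q$ be a path from $x_1$ to $x_3$ that visits every vertex except $x_2$ and contains $aub$ as a subpath. Put $\varepsilon=1/(4n)$ and assign weights as follows:

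$$\begin{array}{ll}
c(ab)=10n, & \\
c(x_ix_j)=1 & \text{for } i\ne j,\\
c(ux_i)=-2 & \text{for } i=1,2,3,\\
c(ua)=c(ub)=-1/4, & \\
c(e)=-\varepsilon & \text{for the other } n-4 \text{ edges of } Q,\\
c(e)=0 & \text{otherwise.}
\end{array}$$

Then $d(a)=d(b)=10n-1/4-\varepsilon$ and $d(u)=-13/2$. Every other vertex $v$ has $-2\varepsilon\le d(v)\le0$.

Let $\rho=d(a)/(n-2)$, so that $10<\rho<11$. The four edges of $Q$ at $a$ and $b$ have $c^*<-\rho$; for $ua$ and $ub$ this uses $13/(2(n-2))<1/4$. Every other edge has $c^*\ge-\rho$. So CGR takes these four edges first, after which no further edge at $a$, $u$ or $b$ is available.

Among the edges avoiding $a$, $u$ and $b$, those of $Q$ have $c^*<0$ and the others have $c^*\ge0$. Thus CGR builds $Q$ and must then add $x_1x_2$ and $x_2x_3$. Hence

$$c(T)=2-1/2-(n-4)\varepsilon>1.$$

A tour of weight greater than 1 contains either $ab$ or two of the edges $x_ix_j$. There are $(n-2)!$ tours of the first kind and $3(n-3)!$ of the second. □

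The next two theorems need the average weight of the tours through a prescribed set of edges.

**Lemma 2.4** *Let $Z\subseteq E$ split the vertices into $k\ge2$ paths, and let $z(v)$ be the degree of $v$ in $Z$. The average of $\tilde c(H)$ over the tours $H\supseteq Z$ is*

$$\tilde c(Z)+\frac1{2(k-1)}\sum z(u)z(v)\,\tilde c(uv),$$

*where the sum is over all edges $uv$ other than those joining the two ends of a path of $Z$. In particular, the average of $\tilde c(H)$ over the tours through an edge $e$ is $\tilde c(e)$.*

**Proof:** Give each path two labeled ends, both at the same vertex if the path is trivial. Then $v$ carries $2-z(v)$ labeled ends. A uniformly random tour containing $Z$ is obtained by putting the paths in a random cyclic order with random directions. Each labeled end is equally likely to be joined to any of the $2(k-1)$ labeled ends of the other paths. So an edge $uv$ between different paths is used with probability

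$$\frac{(2-z(u))(2-z(v))}{2(k-1)}.$$

If $u$ and $v$ lie on the same path, then $(2-z(u))(2-z(v))=0$ unless they are its two ends. In that case both this product and $z(u)z(v)$ equal 1. By (1),

$$\sum_{uv\in E}(2-z(u))(2-z(v))\,\tilde c(uv)=\sum_{uv\in E}z(u)z(v)\,\tilde c(uv).$$

Remove from both sides the edges that join the two ends of a path. This gives the formula. For $Z=\{e\}$ every remaining term is zero. □

Theorem 2.2 therefore says that, for every edge $e$, the tour of CGR weighs at most the average of the tours through $e$.

**Theorem 2.5** *For every instance of STSP, the tour $T$ produced by CGR satisfies*

$$c_{\max}-c(T)\ \ge\ \tfrac13\,(c_{\max}-c_{\min}).$$

*For every $\varepsilon>0$ and all sufficiently large $n$, there is an instance on which its differential ratio is less than $1/3+\varepsilon$.*

**Proof:** Let $k$ be the number of indices $j$ with $\lambda_j\le0$. By (4) we have $\lambda_2+\cdots+\lambda_n\le0$, so $k\ge2$. Put

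$$N=-\sum_{j\le k}\lambda_j,\qquad P=\sum_{j>k}\lambda_j,$$

so that $\tilde c(T)=P-N$. The first claim below is a slight refinement of the classical factor $1/2$ for greedy maximization [7].

**Claim B:** Every tour $H$ has $\tilde c(H)\ge-2N-\lambda_1$.

**Proof of Claim B:** Let $1\le j\le n-1$, and suppose $X_j$ has $p\ge1$ nontrivial paths. Then it has $j-p$ vertices of degree 2. An edge outside $I_j$ meets such a vertex or joins the ends of a nontrivial path. Hence

$$|I_j\cap H|\ge n-2(j-p)-p\ge n-2j+1.$$

Put $\mu_j=\min\{\lambda_j,0\}$. This sequence is nondecreasing, $\mu_1=\lambda_1$, and every edge of $I_j$ has centered weight at least $\mu_{j+1}$. As in (2) and (3),

$$\tilde c(H)\ge n\mu_1+\sum_{j=1}^{n-1}(\mu_{j+1}-\mu_j)(n-2j+1),\qquad -N=n\mu_1+\sum_{j=1}^{n-1}(\mu_{j+1}-\mu_j)(n-j).$$

Subtracting twice the equation from the inequality gives

$$\tilde c(H)+2N\ge-n\mu_1-(n-1)(\mu_n-\mu_1)=-\lambda_1-(n-1)\mu_n\ge-\lambda_1.$$

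This proves Claim B.

**Claim C:** Some tour $H$ has $\tilde c(H)\ge P+\lambda_1$.

**Proof of Claim C:** If $k=n$, then $P=0$, and any tour of at least average weight will do. Otherwise apply Lemma 2.4 to $Z=\{e_{k+1},\ldots,e_n\}$, which has $k$ paths and centered weight $P$.

Consider an edge $uv$ with $z(u)z(v)>0$. Both $u$ and $v$ have degree at most 1 in $X_k$. If they lie on different paths of $X_k$, then $uv\in I_k$ and $\tilde c(uv)\ge\lambda_{k+1}>0$. Otherwise they are the two ends of a nontrivial path of $X_k$. There are at most $k$ edges of this second kind, and each has $z(u)z(v)=1$ and $\tilde c(uv)\ge\lambda_1$.

The average in Lemma 2.4 is thus at least

$$P+\frac{k\lambda_1}{2(k-1)}\ge P+\lambda_1.$$

This proves Claim C.

By the two claims and (4),

$$2\max_H\tilde c(H)+\min_H\tilde c(H)\ \ge\ 2(P-N)+\lambda_1\ \ge\ 3\tilde c(T).$$

By (1), this is the required inequality.

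For tightness, assume $\varepsilon<1$ and write $n=2m+q$ with $q=\sqrt n+O(1)$. Split the vertices into $A=\{a_1,\ldots,a_m\}$, $B=\{b_1,\ldots,b_m\}$ and a set $C$ of size $q$. Choose distinct $s,s'\in C$ and consider the paths

$$Q=s\,a_1\ldots a_m\,b_1\ldots b_m\,s',\qquad Q'=a_1b_1a_2b_2\ldots a_mb_m.$$

They are edge-disjoint for $m\ge3$. Assign weights as follows:

$$\begin{array}{ll}
c(e)=-1-\varepsilon & \text{if } e\in Q \text{ and } e \text{ meets } A,\\
c(e)=-\varepsilon & \text{for the other edges of } Q,\\
c(e)=-1 & \text{if } e\in Q', \text{ or if } e\notin Q \text{ joins } A \text{ to } C,\\
c(e)=m/q & \text{if both ends of } e \text{ are in } C,\\
c(e)=0 & \text{otherwise.}
\end{array}$$

Every vertex has $|d(v)|=O(\sqrt n)$, so $c^*(e)=c(e)+O(n^{-1/2})$ for all $e$. For large $n$, CGR first takes the edges of weight $-1-\varepsilon$. These give every vertex of $A$ degree 2 and so exclude all edges of weight $-1$. It then takes the rest of $Q$ and must finish with $q-1$ edges inside $C$. Hence

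$$c(T)=-2\varepsilon m+O(\sqrt n).$$

Clearly $c_{\max}\le m$. Closing $Q'$ to a cycle and inserting the vertices of $C$ into distinct edges of $Q'$ shows that $c_{\min}\le-2m+1$. The differential ratio of $T$ is nondecreasing in both $c_{\max}$ and $c_{\min}$, so it is at most $(1+2\varepsilon)/3+o(1)$. □

The upper bound in Theorem 2.3 used weights of very different sizes. The next theorem shows that such weights are necessary.

**Theorem 2.6** *There are absolute constants $\alpha,\beta>0$ such that, for all $n\ge3$ and $r\ge1$, the domination ratio of CGR over the STSP instances with weights in $\{0,1,\ldots,r\}$ lies between $\alpha/\min\{r,n\}$ and $\beta/\min\{r,n\}$.*

**Proof:** By Theorem 2.3 the ratio is at least $2/n$. For the lower bound it therefore suffices to prove the bound $\Omega(1/r)$ when $n\ge9$.

Let $H$ be a uniformly random tour, and put $Y=\tilde c(H)$ and $S=\sum_e\tilde c(e)^2$. The definition of $\tilde c$ gives $|\tilde c(e)|\le4r$. We have $\mathbb EY=0$ and, by Lemma 2.4,

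$$\sigma^2:=\mathbb EY^2=\sum_e\tilde c(e)\,\Pr(e\in H)\,\mathbb E(Y\mid e\in H)=\frac{2S}{n-1}.$$

**Claim D:** $\mathbb EY^4=O(r^2\sigma^2+\sigma^4)$.

**Proof of Claim D:** Put $\tilde c(vv)=0$, so that $\tilde c$ is a symmetric matrix with zero row sums. Expand $\mathbb EY^4$ as a sum over maps from the eight ends of four edges to the vertices of $K_n$. Each map induces a partition $\pi$ of the eight ends, and hence a multigraph $G_\pi$ with four edges. Only loopless multigraphs contribute.

The probability that the corresponding edges all lie in $H$ depends only on $\pi$ and $n$. It is $O(n^{-\ell(\pi)})$, where $\ell(\pi)$ is the number of distinct edges of $G_\pi$.

Let $\tau(\pi)$ be the sum, over all maps $\varphi$ from the vertices of $G_\pi$ to those of $K_n$, not necessarily injective, of the product of $\tilde c(\varphi(i)\varphi(j))$ over the four edges $ij$ of $G_\pi$. By inclusion–exclusion, the corresponding sum over injective maps is a fixed linear combination of the numbers $\tau(\pi')$ with $\pi'$ equal to or coarser than $\pi$. Coarsening does not increase $\ell$. Therefore

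$$\mathbb EY^4=\sum_\pi O(n^{-\ell(\pi)})\,\tau(\pi).$$

If $G_\pi$ has a loop or a vertex of degree 1, then $\tau(\pi)=0$, since the diagonal and the row sums vanish. If $G_\pi$ is a single edge of multiplicity four, then $\ell(\pi)=1$ and $\tau(\pi)\le32r^2S$.

The remaining multigraphs are two double edges (adjacent or disjoint), a triangle with one edge doubled, and a 4-cycle. Each has $\ell(\pi)\ge2$ and, by the Cauchy–Schwarz inequality, $|\tau(\pi)|\le(2S)^2$. Thus $\mathbb EY^4=O(r^2S/n+S^2/n^2)$. This proves Claim D.

All tour weights are integers, and $c(T)\le c_{\rm avg}$. So $Y>-1$ implies $c(H)\ge c(T)$.

If $\sigma^2<r$, the one-sided Chebyshev inequality gives

$$\Pr(Y>-1)\ge\frac1{1+\sigma^2}>\frac1{1+r}.$$

Now let $\sigma^2\ge r$. Hölder's inequality gives $\mathbb E|Y|\ge\sigma^3/(\mathbb EY^4)^{1/2}$. Also $\mathbb E|Y|=2\,\mathbb E\max\{Y,0\}\le2\sigma\Pr(Y>0)^{1/2}$. By Claim D,

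$$\Pr(Y>0)\ge\frac{\sigma^4}{4\,\mathbb EY^4}=\Omega\!\left(\frac{\sigma^2}{r^2+\sigma^2}\right)=\Omega(1/r).$$

This proves the lower bound.

For the upper bound we may replace $r$ by $\min\{r,n\}$ and assume $9\le r\le n$. Put $s=\lceil n/r\rceil+1$, so that $2s+2\le n$. Choose vertices $a,b$ and disjoint sets $A,B$ of $s$ other vertices each. Give weight 1 to $ab$, weight $r$ to the edges from $a$ to $A$ and from $b$ to $B$, and weight 0 to all other edges.

Then $d(a)=d(b)>n+r$, and $d(v)\le r$ for all other $v$. Every edge $e\ne ab$ satisfies

$$c^*(e)\ge-\frac{d(a)+r}{n-2}>1-\frac{2d(a)}{n-2}=c^*(ab).$$

So CGR begins with $ab$, and $c(T)\ge1$. Any tour of weight at least 1 uses one of the $2s+1$ edges of positive weight. The proportion of such tours is at most $2(2s+1)/(n-1)=O(1/r)$. □

The last example uses only the first choice of CGR. By Lemma 2.4, that choice is the edge through which the average tour is lightest. The same upper bound therefore holds for the STSP version of the greedy expectation algorithm [8]. Recomputing the averages at every step cannot improve the order of the domination ratio.

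Recall that the *nearest neighbor algorithm* starts at a given vertex, repeatedly moves to an unvisited vertex along a lightest available edge, and finally returns to the start.

**Proposition 2.7** *For every instance of STSP and every starting vertex, the nearest neighbor algorithm applied to $\tilde c$ produces a tour of weight at most $c_{\rm avg}$.*

**Proof:** Let the tour be $H=v_1v_2\ldots v_nv_1$. For $2\le i\le n-1$ the algorithm could have moved from $v_i$ to $v_n$, so $\tilde c(v_iv_{i+1})\le\tilde c(v_iv_n)$. Adding these inequalities and the two remaining edges gives

$$\tilde c(H)\le\tilde c(v_1v_2)+\tilde c(\delta(v_n))=\tilde c(v_1v_2).$$

The edge $v_1v_2$ is a lightest edge of $\delta(v_1)$, so $\tilde c(v_1v_2)\le0$ by (1). □

We turn to ATSP. Let $\tilde c(ij)=c(ij)-a_i-b_j$ be obtained by subtracting from $c$ its orthogonal projection onto the space of arc weightings of the form $a_i+b_j$. Then the centered weights of the arcs leaving any vertex sum to zero, and so do those of the arcs entering any vertex. Again $\tilde c(H)-c(H)$ is the same for all tours $H$. As before, CGR denotes the greedy algorithm applied to $\tilde c$.

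**Theorem 2.8** *For ATSP, the domination number of CGR is at least $(n-3)!$ for $n\ge8$, and it is $O((n-3)!)$. For each $n\ge26$ there is an instance on which CGR produces a tour heavier than the average.*

**Proof:** Relations (2) and (3) hold for arcs as well. Let $F$ be the set of arcs leaving the tail of $e_n$. A directed path has only one initial vertex. Hence $|I_j\cap F|=n-j-1$ for $j\le n-2$, while $|I_{n-1}\cap F|=1$. It follows that

$$0=\tilde c(F)\ge\tilde c(T)-\lambda_{n-1}.$$

Let $xy$ be an arc of maximum centered weight. Then $\tilde c(T)\le\tilde c(xy)$.

Contracting $xy$ identifies the tours through $xy$ with the $(n-2)!$ tours of a complete digraph on $n-1$ vertices. Its arcs are the arcs $ij$ with $i\ne x$, $j\ne y$ and $ij\ne yx$. Their centered weights sum to $\tilde c(xy)-\tilde c(yx)\ge0$.

A complete digraph on at least seven vertices has a partition of its arcs into tours, by Walecki's construction for odd order and Tillson's theorem [17] for even order. One of the $n-2$ tours in such a partition has nonnegative centered weight. Permuting the vertices at random, as in Theorem 2.3, shows that at least $(n-3)!$ tours of the contracted digraph have nonnegative centered weight. Each of them gives a tour $H$ with $\tilde c(H)\ge\tilde c(xy)\ge\tilde c(T)$. This proves the lower bound.

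Now let $n\ge26$ and $\varepsilon=7/(n-2)$. Choose disjoint vertex sets $R=\{r_1,\ldots,r_9\}$ and $S=\{s_1,\ldots,s_9\}$. Let $T'$ be a tour that contains $r_1s_1$ and $r_2s_2$ but no other arc $r_is_i$. Assign weights as follows:

$$\begin{array}{ll}
c(r_is_i)=n-9 & \text{for } i=1,\ldots,9,\\
c(e)=-\varepsilon & \text{for the other } n-2 \text{ arcs of } T',\\
c(ij)=1 & \text{if } ij\notin T',\ i\notin R \text{ and } j\notin S,\\
c(e)=0 & \text{otherwise.}
\end{array}$$

The total weight leaving a vertex, and the total weight entering it, both lie in $[n-12,n-9]$. For vertices $i$ and $j$, the difference of the outgoing totals is $(n-1)(a_i-a_j)-(b_i-b_j)$. The difference of the incoming totals is $(n-1)(b_i-b_j)-(a_i-a_j)$. Hence $|a_i-a_j|$ and $|b_i-b_j|$ are at most $3/(n-2)$.

The quantities $a_i+b_j$ thus vary by less than $\varepsilon$. So CGR first takes the $n-2$ arcs of weight $-\varepsilon$, and their only completion is $T'$. We have

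$$c(T')=2n-25>n>\frac{n(n-9)}{n-1}\ge c_{\rm avg}.$$

A tour with $t$ arcs from $R$ to $S$ has exactly $n-18+t$ arcs with tail outside $R$ and head outside $S$. If $t\le1$, its weight is at most $2n-26$. So every tour that weighs at least $c(T')$ contains two arcs from $R$ to $S$. There are at most $\binom{81}{2}(n-3)!$ such tours. □
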